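# A necessary and sufficient condition for adaptive estimation in linear inverse problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adaptive estimation in Gaussian white noise for operators that have a wavelet–vaguelet, vaguelet–wavelet or singular value decomposition. The quasi-singular values may be any bounded sequence of positive numbers. The function classes are monotone, that is, closed under shrinking coefficients and moving them to earlier positions. Besov balls in the coefficients are examples. For any family of such classes we determine which bounds on the mean integrated squared error one estimator can meet simultaneously, up to constants that depend only on the frame bounds. A block thresholding estimator meets them. For bounds in probability the condition is an inequality of Kraft type. For polynomially decaying quasi-singular values we recover the exact Besov rates and show that attaining them on a sparse ball rules out exponentially small error probabilities. For boxcar deconvolution with a badly approximable width, adaptation over the balls $B^\alpha_{2,\infty}$ is shown to cost exactly $\log n$ in mean square and $\log\log n$ in probability.

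*MSC:* primary 62G07; secondary 62G20

*Keywords:* Adaptation; Block thresholding; Derivative; Linear inverse problems; Vaguelets; Wavelets

## 1. Introduction

Consider the problem of recovering a function $f$ from

$$dY(t)=(Kf)(t)\,dt+\varepsilon\,dW(t),\qquad \varepsilon=n^{-1/2},\tag{1}$$

where $K$ is a known linear operator and $W$ is Brownian motion. The error is measured in the $L_2$ norm. An adaptation theorem for (1) names a family of classes $\mathcal F$ and numbers $R(\mathcal F)$, and gives a single estimator with

$$\sup_{f\in\mathcal F}E_f\|\hat f-f\|^2\le CR(\mathcal F)\quad\text{for every }\mathcal F\text{ in the family.}\tag{2}$$

Wavelet methods for (1) rest on the wavelet–vaguelet decomposition (WVD) of Donoho (1995) or the vaguelet–wavelet decomposition (VWD) of Abramovich and Silverman (1998). Cai (2002) combined the VWD with block thresholding. For a homogeneous operator of index $\gamma$ he proved (2) with the optimal rate $n^{-2\alpha/(1+2\alpha+2\gamma)}$ over Besov balls $B^\alpha_{p,q}$ with $p\ge2$. For $p<2$ his bound has an extra logarithmic factor. Johnstone (1999) obtained exact rates using Stein's unbiased risk estimate. Johnstone and Paul (2014) obtained them in the dense, sparse and critical zones, assuming $\alpha+\gamma>1/p$ when $p<2$. Their theorem is the closest earlier result.

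There is a parallel theory for the singular value decomposition (SVD). Under polynomial decay of the singular values, adaptation is free; see Cavalier et al. (2002) and Cavalier and Tsybakov (2002). Under exponential decay it can cost a logarithmic factor; see Tsybakov (2000) and Cavalier et al. (2004). Cavalier and Golubev (2006) and Li and Werner (2023) give refined rules for choosing a regularization parameter. The matching upper and lower bounds in this literature concern particular rates of decay and particular scales of classes.

In the present paper we determine when (2) holds. We assume that $K$ has one of these decompositions, but we assume nothing about the decay or regularity of its quasi-singular values. The Besov scale is replaced by an arbitrary family of monotone classes. We define an explicit quantity $\Psi(\mathcal F,\lambda)$ and show that, up to constants, (2) is attainable if and only if

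$$R(\mathcal F)\gtrsim\Psi(\mathcal F,\lambda)\quad\text{for every }\mathcal F,\qquad\text{where }\lambda=\inf_{\mathcal F}R(\mathcal F).$$

The estimator that attains (2) depends on the family only through $\lambda$. The rates of Cai and of Johnstone and Paul follow by taking $\lambda=\varepsilon^2$.

We also characterize the accuracies that are attainable in probability, and find the smallest probability of a large error that is compatible with them. This adds to what is known even for homogeneous operators. On the range $p\ge 2$ of Cai's theorem, the optimal rate can be attained with failure probability $\exp(-n^{1/(1+2\alpha+2\gamma)})$, and the exponent of $n$ is the best possible. By contrast, an estimator that is rate optimal on one ball of the sparse zone misses every faster rate with probability at least a power of $1/n$.

For linear functionals, the difference between adaptation in mean square and in probability was studied by Cai and Low (2005, 2006). Ma et al. (2024) develop high-probability lower bounds for a single class, and Liautaud et al. (2026) give adaptive high-probability bounds in direct regression.

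Section 2 describes the operators and the classes, and Section 3 the estimator. The main results are in Section 4. Section 5 applies them to the estimation of a derivative, and Section 6 has some remarks on their scope. The proofs are in Section 7.

## 2. Decompositions and function classes

### 2.1. WVD, VWD and SVD

We assume throughout that there are functions $w_i,v_i\in L_2$, a bounded sequence $\kappa_i>0$, $i\ge1$, and a constant $A\ge1$ such that $Kw_i=\kappa_iv_i$ and

$$A^{-1}\|c\|\le\Big\|\sum_ic_iw_i\Big\|\le A\|c\|,\qquad A^{-1}\|c\|\le\Big\|\sum_ic_iv_i\Big\|\le A\|c\|\tag{3}$$

for all $c\in\ell_2$. The unknown function is $f=\sum d_iw_i$ with $d\in\ell_2$, and $Kf=\sum\kappa_id_iv_i$.

In the WVD the $w_i$ are wavelets and the $v_i$ are vaguelets. In the VWD the roles are reversed, and in the SVD both systems are orthonormal. If the wavelets that meet a bounded interval are listed level by level, a homogeneous operator of index $\gamma$ has $\kappa_i\asymp i^{-\gamma}$.

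Rescaling each $v_i$ by a factor between 1 and 2 at most doubles $A$. We therefore assume, without loss of generality, that each $\kappa_i$ is an integer power of 2.

Let $(u_i)$ be the system biorthogonal to $(v_i)$ in its closed span. The empirical coefficients are

$$x_i=\kappa_i^{-1}\int u_i\,dY=d_i+\sigma_iz_i,\qquad\sigma_i=\varepsilon/\kappa_i.\tag{4}$$

By (3), the $z_i$ are centered and jointly Gaussian, with covariance operator at most $A^2I$.

### 2.2. Monotone classes

We identify a function with its coefficient sequence. A nonempty class $\mathcal F$ is called *monotone* if it has the following property. Let $d\in\mathcal F$, let $S\subset\mathbb N$, and let $\pi:S\to\mathbb N$ be injective with $\pi(i)\le i$. Then $\mathcal F$ contains every $d'$ that vanishes outside $\pi(S)$ and satisfies $|d'_{\pi(i)}|\le|d_i|$ for $i\in S$.

Every monotone class contains 0. Unions and intersections of monotone classes are monotone. Convexity is not required.

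Two examples will be used. For a nonincreasing sequence $a_N\to0$, the *approximation class* is

$$\mathcal F_a=\Big\{d:\ \sum_{i>N}d_i^2\le a_N^2\ \text{ for all }N\ge0\Big\}.$$

For $0<p,q\le\infty$, put

$$\Delta=(1/p-1/2)_+,\qquad\nu=\alpha-\Delta,\qquad\alpha'=\alpha+1/2-1/p,$$

and suppose $\nu>0$. The *Besov ball* is

$$B^\alpha_{p,q}(M)=\Big\{d:\ \big\|\big(2^{j\alpha'}\|(d_i)_{i\ge2^j}\|_p\big)_{j\ge0}\big\|_q\le M\Big\}.$$

Since $\alpha'>0$, Hardy's inequality shows that this norm is equivalent to the usual Besov sequence norm, which uses only the indices $2^j\le i<2^{j+1}$ at level $j$. The form given here makes the ball exactly monotone.

## 3. The block thresholding approach

### 3.1. Blocks

Call a set of all indices with a common value of $\sigma_i$ a *shell*. Number the elements of each shell $1,2,\dots$ in increasing order. For $j\ge0$, the elements numbered $2^j,\dots,2^{j+1}-1$ form a *block* $B$. We write $\sigma_B$ for its noise level and $N_B=2^j$ for its nominal size. Only the last block of a finite shell can have fewer than $N_B$ elements. Put

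$$H_B(l)=l\log(eN_B/l),\qquad H_B(0)=0.$$

Let $d_{B,1}\ge d_{B,2}\ge\cdots$ be the absolute values of the coefficients in $B$, padded with zeros to length $N_B$. Two functionals of $f$ govern the problem:

$$r(f)=\sum_B\sum_{l=1}^{N_B}\min\{d_{B,l}^2,\ \sigma_B^2\log(eN_B/l)\},\qquad D_f(s)=\sum_{i:\ \sigma_i>s}d_i^2.\tag{5}$$

The first is an ideal risk that includes the cost of locating the large coefficients. The second is the energy of $f$ at noise levels above $s$. Their suprema over $\mathcal F$ are denoted by $r(\mathcal F)$ and $D(\mathcal F,s)$.

We have $r(f)\ge\sum_i\min(d_i^2,\sigma_i^2)$. Hence

$$r(f)\le b^2\quad\text{implies}\quad D_f(b)\le b^2,\tag{6}$$

because no index with $\sigma_i>b$ can then have $|d_i|\ge\sigma_i$.

### 3.2. The estimation procedure

The procedure is specified by scales $b_m=2^mb_0>0$ and cutoffs $0\le s_m\le b_m$, for $m\ge0$.

1. In each block $B$, choose $\hat S\subset B$ to maximize $\sum_{i\in S}x_i^2-64A^2\sigma_B^2H_B(|S|)$. Put $\tilde d_i=x_i$ on $\hat S$ and $\tilde d_i=0$ on the rest of $B$.
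2. For each $m$, put $\hat d^{(m)}_i=\tilde d_i\,I(\sigma_i\le s_m)$.
3. Let $\hat m$ be the least $m$ such that $\|\hat d^{(m)}-\hat d^{(k)}\|\le44Ab_k$ for all $k>m$.
4. Put $\hat f=\sum_i\hat d_i^{(\hat m)}w_i$. If $\hat m$ does not exist, put $\hat f=0$.

**Proposition 1.** *Suppose that $r(f)\le b_m^2$ and that $D_f(s_k)\le b_k^2$ for all $k\ge m$. Then*

$$P_f\big(\|\hat f-f\|>66A^2b_m\big)\le\sum_{k\ge m}\exp(-b_k^2/s_k^2).$$

Terms with $s_k=0$ are read as zero.

**Remark 1.** Step 1 is the penalized rule of Birgé and Massart (2001), which Johnstone and Paul (2014) used level by level. It requires only a sort of each block. Step 3 is the method of Lepski (1990). Here it runs over the possible sizes of the error, and the cutoffs $s_m$ need not increase with $m$.

**Remark 2.** The only property of $(w_i)$ used in Proposition 1 is the upper inequality in (3). This is the inequality assumed by Cai (2002). By his formulas (32) and (34), the coefficients of his Besov classes lie in the balls of Section 2.2, with the radius multiplied by a constant. The convergence rates proved below for our estimators therefore also hold under his conditions.

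## 4. Main results

Unless otherwise stated, $c$ and $C$ are positive constants that depend only on $A$. The lower bounds apply to all estimators, including randomized ones. We write $P_0$ and $E_0$ when $f=0$, and

$$R^*(\mathcal F)=\inf_{\tilde f}\sup_{f\in\mathcal F}E_f\|\tilde f-f\|^2.$$

### 4.1. Adaptation in mean square

For $\lambda>0$ define

$$\Psi(\mathcal F,\lambda)=\inf\left\{u\ge\lambda:\ r(\mathcal F)\le u\ \text{ and }\ D\Big(\mathcal F,\sqrt{u/\log(eu/\lambda)}\Big)\le u\right\}.\tag{7}$$

The function $u/\log(eu/\lambda)$ increases on $[\lambda,\infty)$, so both inequalities in (7) hold for every $u>\Psi(\mathcal F,\lambda)$. Let $\hat f_\lambda$ be the estimator of Section 3.2 with

$$b_m=2^{m+1}\sqrt\lambda,\qquad s_m=2^m\sqrt{\lambda/\log(e4^m)}.$$

**Theorem 1.** *Assume* (3). *For every $\varepsilon>0$, $\lambda>0$ and monotone class $\mathcal F$,*

$$\sup_{f\in\mathcal F}E_f\|\hat f_\lambda-f\|^2\le C\,\Psi(\mathcal F,\lambda).\tag{8}$$

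*Conversely, every estimator with $E_0\|\tilde f\|^2\le\lambda$ satisfies*

$$\lambda+\sup_{f\in\mathcal F}E_f\|\tilde f-f\|^2\ge c\,\Psi(\mathcal F,\lambda).\tag{9}$$

*Moreover, $c\,r(\mathcal F)\le R^*(\mathcal F)\le C\,r(\mathcal F)$.*

This settles when (2) holds. Take any family of monotone classes and any bounds $R(\mathcal F)$ with $\lambda=\inf R(\mathcal F)>0$. Suppose an estimator has risk at most $R(\mathcal F)$ on each class. Its risk at zero is then at most $\lambda$, so (9) gives $R(\mathcal F)\ge c\Psi(\mathcal F,\lambda)/2$ for every $\mathcal F$. Conversely, if $R(\mathcal F)$ is at least a constant multiple of $\Psi(\mathcal F,\lambda)$ for every $\mathcal F$, then $\hat f_\lambda$ satisfies (2).

### 4.2. Adaptation in probability

Now assign an accuracy $\rho(\mathcal F)$ to each member of a family of monotone classes, with $\rho_0=\inf\rho(\mathcal F)>0$. For $m\ge0$ put $b_m=2^m\rho_0$ and

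$$s_m=\inf\{s\ge0:\ D(\mathcal F,s)\le b_m^2\text{ for all }\mathcal F\text{ with }\rho(\mathcal F)\le b_m\},\qquad\tau_m=b_m^2/s_m^2.\tag{10}$$

**Theorem 2.** *Assume* (3). *There is a constant $c_0>0$, depending only on $A$, for which the following hold.*

(i) *Suppose $r(\mathcal F)\le\rho(\mathcal F)^2$ for all $\mathcal F$ in the family. Then $\tau_m\ge1$ for all $m$. For any $\Lambda\ge1$, the estimator with scales $\Lambda b_m$ and cutoffs $s_m$ satisfies*

$$\sup_{f\in\mathcal F}P_f\big(\|\hat f-f\|>66A^2\Lambda b_m\big)\le\sum_{k\ge m}e^{-\Lambda^2\tau_k}\qquad\text{whenever }b_m\ge\rho(\mathcal F).$$

(ii) *Suppose an estimator satisfies $\sup_{f\in\mathcal F}P_f(\|\tilde f-f\|>c_0\rho(\mathcal F))\le1/10$ for all $\mathcal F$ in the family. Then $r(\mathcal F)\le\rho(\mathcal F)^2$ for all $\mathcal F$, and*

$$P_0\big(\|\tilde f\|>c_0b_m\big)\ge c\sum_{k\ge m}e^{-\tau_k}\qquad\text{for all }m\ge0.$$

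Thus, up to constant factors, the accuracies are simultaneously attainable with probability $9/10$ exactly when

$$r(\mathcal F)\le\rho(\mathcal F)^2\ \text{ for all }\mathcal F,\qquad\text{and}\qquad\sum_{m\ge0}e^{-\tau_m}\le C.\tag{11}$$

Necessity is part (ii) with $m=0$. For sufficiency, note that $\sum e^{-\Lambda^2\tau_m}\le e^{1-\Lambda^2}C$, and choose $\Lambda$ large in part (i).

Weights that satisfy a Kraft inequality are a standard sufficient condition in model selection (Barron et al., 1999). Theorem 2 shows that the inequality in (11) is also necessary. It shows further that the tails of this series are the smallest error probabilities an adaptive estimator can have, up to constant factors in the accuracy and the probability.

### 4.3. Arbitrary singular values

For approximation classes, $\Psi$ has a closed form. Put $V_N=\sum_{i\le N}\sigma_i^2$ and $U_N=\max_{i\le N}\sigma_i^2$, with $V_0=U_0=0$.

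**Theorem 3.** *Assume* (3). *With constants depending only on $A$,*

$$R^*(\mathcal F_a)\asymp\min_N\{a_N^2+V_N\},\qquad\Psi(\mathcal F_a,\lambda)\asymp\lambda+\min_N\{a_N^2+V_N+U_N\log_+(U_N/\lambda)\}.$$

*One estimator has risk at most a constant multiple of $R^*(\mathcal F_a)+\sigma_1^2$ on all approximation classes if and only if*

$$\sup_{N\ge1}\frac{U_N\log(U_N/\sigma_1^2)}{V_N}<\infty.\tag{12}$$

Condition (12) involves only the $\kappa_i$. It asks that the effective dimension $V_N/U_N$ grow at least as fast as the logarithm of the noise amplification.

### 4.4. Polynomial decay

We return to the setting of Cai (2002). More generally, suppose that

$$A^{-1}i^{-\gamma}\le\kappa_i\le Ai^{-\gamma}\qquad\text{for some }\gamma>0.\tag{13}$$

**Theorem 4.** *Assume* (3) *and* (13). *There is a constant $C$, depending only on $A$ and $\gamma$, such that for every monotone class*

$$\sup_{f\in\mathcal F}E_f\|\hat f_{\varepsilon^2}-f\|^2\le C\,(R^*(\mathcal F)+\varepsilon^2).$$

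*In particular, $\hat f_{\varepsilon^2}$ attains the minimax rate on every $B^\alpha_{p,q}(M)$ with $0<p,q\le\infty$ and $\alpha>\Delta$.*

By Theorem 1, the order of $R^*$ is the same as in the sequence model with independent noise. For that model, Johnstone and Paul (2014, Theorem 3.1) show that if $\alpha>\Delta$, and $\alpha+\gamma>1/p$ when $p<2$, then

$$R^*(B^\alpha_{p,q}(M))\asymp\begin{cases}n^{-2\alpha/(1+2\alpha+2\gamma)},&\alpha>(1+2\gamma)\Delta\quad\text{(dense)},\\(\log n/n)^{\nu/(\nu+\gamma)},&\alpha<(1+2\gamma)\Delta\quad\text{(sparse)},\\(\log n/n)^{\nu/(\nu+\gamma)}(\log n)^{(1-p/q)_+},&\alpha=(1+2\gamma)\Delta\quad\text{(critical)}.\end{cases}\tag{14}$$

Theorem 4 therefore gives the rate in Theorem 1 of Cai (2002) and removes the logarithm from his Theorem 2. The rates (14) and their adaptive attainment in the stated range are due to Johnstone and Paul. Theorem 4 extends the adaptation to all monotone classes, with one constant.

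The next result concerns error probabilities. Its constants may depend on $A$, $\gamma$ and the ball.

**Theorem 5.** *Assume* (3) *and* (13). *Fix $\mathcal F=B^\alpha_{p,q}(M)$ with $\alpha>\Delta$, and let $n$ be large.*

(i) *Let $\hat f$ be the estimator with $b_m=2^m\varepsilon$ and $s_m=2^{2\gamma m/(1+2\gamma)}\varepsilon$. If $p\ge2$ and $R_n=n^{-2\alpha/(1+2\alpha+2\gamma)}$, then*

$$\sup_{f\in\mathcal F}E_f\|\hat f-f\|^2\le CR_n,\qquad\sup_{f\in\mathcal F}P_f\big(\|\hat f-f\|^2>CR_n\big)\le\exp\big(-n^{1/(1+2\alpha+2\gamma)}\big).$$

(ii) *For any $p$ and any $C_1>0$ there is a $C_2$ with the following property. If $\sup_{f\in\mathcal F}P_f(\|\tilde f-f\|^2>C_1R^*(\mathcal F))\le1/10$, then*

$$P_0\big(\|\tilde f\|^2>C_1R^*(\mathcal F)\big)\ge c\exp\big(-C_2\,n\,R^*(\mathcal F)^{1+\gamma/\nu}\big).$$

For $p\ge2$ the exponent in (ii) is of order $n^{1/(1+2\alpha+2\gamma)}$. So the exponent in (i) cannot be improved, even when the ball is known.

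For a sparse ball in (14), the exponent in (ii) is of order $\log n$. Every class contains zero. Hence an estimator that is rate optimal on one such ball misses any faster rate, on any other class, with probability at least $n^{-C}$.

## 5. Estimating a derivative

### 5.1. Observing the primitive

Let $K$ be integration on $\mathbb R$, so that $f$ is the derivative of $g=Kf$. Take compactly supported orthonormal wavelets with two continuous derivatives. Let $(v_i)$ list, level by level, the coarse scaling functions and the wavelets whose supports meet a bounded interval $I$. For $v_i$ at level $j$, put $\kappa_i=2^{-j}$ and $w_i=2^{-j}v_i'$.

The wavelet characterization of the Sobolev space $H^1$ (Meyer, 1992), together with Poincaré's inequality, gives (3). The closed span of the $w_i$ contains $g'$ for every $g\in H^1(\mathbb R)$ supported in $I$. Condition (13) holds with $\gamma=1$.

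For example, the minimax rate is $n^{-2/5}$ on $B^1_{\infty,\infty}(M)$ and $(\log n/n)^{1/3}$ on $B^1_{1,\infty}(M)$. The estimator $\hat f_{\varepsilon^2}$ attains both. The first rate alone can be attained with failure probability $\exp(-n^{1/5})$. Any estimator that attains the second misses the first with probability at least $n^{-C}$.

### 5.2. Observing increments of the primitive

Suppose instead that $f$ has period one and that we observe, on $[0,1]$, the noisy difference quotient

$$(Kf)(t)=\frac{g(t+\delta)-g(t-\delta)}{2\delta},\qquad g'=f.$$

This is boxcar deconvolution. We assume that $\delta\in(0,1/2)$ is badly approximable, that is, $\inf_{k\ge1}k\operatorname{dist}(k\delta,\mathbb Z)>0$.

Take for $(w_i)$ the real Fourier basis, ordered by frequency. The singular value at frequency $k\ge1$ is $|\sin2\pi k\delta|/(2\pi k\delta)$. This sequence is not monotone and does not satisfy (13). Let $\mathcal G_\alpha$ be the approximation class with $a_N=(N+1)^{-\alpha}$, which is a ball of the periodic space $B^\alpha_{2,\infty}$.

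Johnstone and Raimondo (2004) showed that the minimax rate over Sobolev ellipsoids corresponds to $\gamma=3/2$. The adaptive wavelet estimators of Johnstone et al. (2004) and Kerkyacharian et al. (2007) come within logarithmic factors of this rate. The following theorem gives the exact cost of adaptation. Its constants may depend on $\delta$ and on the smoothness indices.

**Theorem 6.** *Let $\delta$ be badly approximable and let $0<\alpha_1<\alpha_2$.*

(i) *For every $\alpha>0$, $R^*(\mathcal G_\alpha)\asymp n^{-\alpha/(\alpha+2)}$, and the maximal risk of $\hat f_{\varepsilon^2}$ on $\mathcal G_\alpha$ is $O((\log n/n)^{\alpha/(\alpha+2)})$.*

(ii) *If an estimator has maximal risk $O((\log n/n)^{\alpha_2/(\alpha_2+2)})$ on $\mathcal G_{\alpha_2}$, then for large $n$ its maximal risk on $\mathcal G_{\alpha_1}$ is at least $c(\log n/n)^{\alpha_1/(\alpha_1+2)}$.*

(iii) *Let $1\le L_n\le\log n$. There exist a constant $C$ and estimators such that, for all large $n$,*

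$$\sup_{\alpha_1\le\alpha\le\alpha_2}\ \sup_{f\in\mathcal G_\alpha}P_f\Big(\|\hat f-f\|^2>C(L_n/n)^{\alpha/(\alpha+2)}\Big)\le\frac1{10}$$

*if and only if $\liminf L_n/\log\log n>0$.*

## 6. Concluding remarks

Theorems 1 and 2 separate two sources of difficulty. The quantity $r(\mathcal F)$ is the cost of estimating a member of a known class. The function $D(\mathcal F,\cdot)$ shows how much of that class can lie in noisy coordinates, and it determines the cost of adaptation. The interaction among the classes can be read off from the behavior of an estimator at the single point $f=0$.

The results hold up to constant factors, and we have not optimized the constants. They concern the $L_2$ norm only, so we make no claim about risk at a point. The classes must be monotone in the basis that decomposes the operator. In Section 5.2 this covers $B^\alpha_{2,\infty}$, but not the Besov function spaces with $p<2$.

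## 7. Proofs

### 7.1. Proof of Proposition 1

The following deviation bound adapts the argument of Birgé and Massart (2001).

**Lemma 1.** *For $s>0$ and $t\ge1$, with probability at least $1-e^{-t}$,*

$$\sum_{i:\ \sigma_i\le s}(\tilde d_i-d_i)^2\le224A^2\,(r(f)+s^2t).$$

**Proof.** Put $\mu=16A^2$, and write $x_S$ for the restriction of a sequence $x$ to $S$. Define

$$X_B=\max_{S\subset B}\{\|z_S\|^2/\mu-H_B(|S|)\}\ge0.$$

Fix a block $B$. Write $\xi=\sigma_Bz$ and $P(S)=\sigma_B^2H_B(|S|)$, so that $\|\xi_S\|^2\le\mu P(S)+\mu\sigma_B^2X_B$ for all $S\subset B$. For any $S\subset B$ put

$$Q=\|d_{B\setminus S}\|^2+2\mu P(S)+\mu\sigma_B^2X_B.$$

The definition of $\hat S$ gives

$$\|x_{S\setminus\hat S}\|^2+4\mu P(\hat S)\le\|x_{\hat S\setminus S}\|^2+4\mu P(S)\le2\|d_{B\setminus S}\|^2+2\|\xi_{\hat S}\|^2+4\mu P(S).$$

Hence $\|x_{S\setminus\hat S}\|^2+2\mu P(\hat S)\le2Q$. It follows that

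$$\|\tilde d_B-d_B\|^2\le\|\xi_{\hat S}\|^2+\|d_{B\setminus S}\|^2+2\|x_{S\setminus\hat S}\|^2+2\|\xi_S\|^2\le7Q.$$

Let $l_0$ be the largest $l$ with $d_{B,l}^2\ge\sigma_B^2\log(eN_B/l)$, or $l_0=0$ if there is none. Let $S$ index the $l_0$ largest coefficients. Denote the contribution of $B$ to $r(f)$ by $r_B$. The first $l_0$ terms of $r_B$ sum to at least $P(S)$, and the others sum to $\|d_{B\setminus S}\|^2$. Therefore

$$\|\tilde d_B-d_B\|^2\le14\mu\,(r_B+\sigma_B^2X_B).\tag{15}$$

Next let $X$ be the sum of the $X_B$ over one shell. It equals the supremum of $\|z_S\|^2/\mu-\sum_BH_B(|S\cap B|)$ over finite subsets $S$ of that shell. The covariance bound in (4) gives $E\exp(\|z_S\|^2/4A^2)\le2^{|S|/2}$.

For $1\le l\le N_B$ we have $\binom{N_B}{l}\le e^{H_B(l)}$ and $H_B(l)\ge\max\{l,\log(eN_B)\}$. Thus

$$\sum_{\emptyset\ne S\subset B}2^{|S|/2}e^{-4H_B(|S|)}\le\sum_{l=1}^{N_B}e^{-2H_B(l)}\le e^{-2}/N_B.$$

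Markov's inequality and a union bound now give, for $u\ge0$,

$$P(X>u)\le e^{-4u}\Big\{\prod_{j\ge0}(1+e^{-2}2^{-j})-1\Big\}\le e^{-4u}/3.$$

Number the shells with noise level at most $s$ by $h=0,1,\dots$, in decreasing order of noise. Shell $h$ has noise level at most $2^{-h}s$. With probability at least $1-\sum_he^{-t-h}/3\ge1-e^{-t}$, every shell $h$ has $X\le(t+h)/4$. On this event,

$$\sum_{B:\ \sigma_B\le s}\sigma_B^2X_B\le s^2\sum_{h\ge0}4^{-h}(t+h)/4\le s^2t.$$

Summing (15) over the blocks proves the lemma. □

The lemma also shows that each $\hat d^{(m)}$ belongs to $\ell_2$ almost surely.

For $k\ge m$, apply Lemma 1 with $s=s_k$ and $t=b_k^2/s_k^2\ge1$. Outside an event of probability $\exp(-b_k^2/s_k^2)$,

$$\|\hat d^{(k)}-d\|^2\le448A^2b_k^2+D_f(s_k)\le(22Ab_k)^2.$$

If $s_k=0$ this bound holds surely, since $D_f(0)=\|d\|^2$.

Suppose the bound holds for every $k\ge m$. Then $m$ passes the test in Step 3, so $\hat m\le m$ and $\|\hat d^{(\hat m)}-\hat d^{(m)}\|\le44Ab_m$. Hence $\|\hat d^{(\hat m)}-d\|\le66Ab_m$, and (3) completes the proof. □

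### 7.2. Two lower bounds

For every event $G$ and all $f,g$, the Cauchy–Schwarz inequality applied to the likelihood ratio gives

$$P_g(G)^2\le P_f(G)\exp\big(\|K(g-f)\|^2/\varepsilon^2\big).\tag{16}$$

The next lemma uses a product prior, in the spirit of the hyperrectangle bounds of Donoho et al. (1990).

**Lemma 2.** *There is a constant $c_1>0$, depending only on $A$, with the following property. For every monotone $\mathcal F$, every $f\in\mathcal F$ and every estimator $\tilde f$, some $g\in\mathcal F$ satisfies*

$$P_g\big(\|\tilde f-g\|^2\ge c_1r(f)\big)\ge1/6.$$

**Proof.** We may assume $r(f)>0$. Put

$$e_{B,l}^2=\min\{d_{B,l}^2,\ \sigma_B^2\log(eN_B/l)\},$$

which is nonincreasing in $l$. Either the blocks with $N_B=1$ or those with $N_B\ge2$ contribute at least half of $r(f)$. Choose finitely many blocks of that type which together contribute at least $r(f)/4$.

We assign disjoint sets of indices, called cells, to the leading coefficients of these blocks. If $N_B=1$, the only cell is $B$ itself.

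If $N_B\ge2$, the preceding block of the same shell has exactly $N'=N_B/2$ elements, all smaller than those of $B$. In that preceding block choose disjoint cells of sizes

$$n_l=\lfloor\sqrt{N'/l}\rfloor,\qquad1\le l\le l_1=\lceil N'/4\rceil.$$

This is possible because

$$\sum_{l\le l_1}n_l\le\sqrt{N'}\,(2\sqrt{l_1}-1)\le\sqrt{N'}\,(\sqrt{N'+3}-1)\le N'.$$

Since $l_1\ge N_B/8$, we have $\sum_{l\le l_1}e_{B,l}^2\ge r_B/8$. In both cases, with $J=2n_l\ge2$,

$$\log(eN_B/l)\le\log(2e)+2\log J\le5\log J.\tag{17}$$

Discard the cells with $e_{B,l}=0$. Independently in each remaining cell, place one coefficient of size $\theta_{B,l}=e_{B,l}/(\sqrt{40}A)$, with uniformly random position and sign. Set all other coefficients to zero. The resulting random function $g$ belongs to $\mathcal F$ by monotonicity. Moreover,

$$T:=\sum\theta_{B,l}^2\ge r(f)/(1280A^2).$$

Project $\tilde f$ onto the closed span of the $w_i$. In each cell, decode the resulting coefficients to the nearest of the $J$ possible configurations. Let $L$ be the sum of $\theta_{B,l}^2$ over the cells that are decoded wrongly. Distinct configurations in a cell are at distance at least $\sqrt2\,\theta_{B,l}$. So (3) gives $\|\tilde f-g\|^2\ge L/(2A^2)$.

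Fix one cell and condition on the others. Apply (16), taking as reference the function with this cell set to zero. By (17), the exponent in (16) is at most $A^2\theta_{B,l}^2/\sigma_B^2\le(\log J)/8$. The $J$ decoding events are disjoint. By the Cauchy–Schwarz inequality, the probability of correct decoding is therefore at most $J^{1/16}J^{-1/2}\le3/4$.

Thus $EL\ge T/4$ under the prior. Since $L\le T$, it follows that $P(L\ge T/10)\ge1/6$. Some realization of $g$ then has the required property. □

The second lemma is a two-point bound of the kind used by Lepski (1990) and Brown and Low (1996).

**Lemma 3.** *Let $\mathcal F$ be monotone, let $b,s>0$, and suppose $D(\mathcal F,s)>b^2$. Then some $g\in\mathcal F$ satisfies $b/(2A^2)\le\|g\|\le b/2$ and*

$$P_0(G)\ge P_g(G)^2\exp(-b^2/4s^2)\qquad\text{for every event }G.$$

**Proof.** Take $f\in\mathcal F$ with $D_f(s)>b^2$. Keep only its coefficients with $\sigma_i>s$, and shrink them to have $\ell_2$ norm $b/(2A)$. The resulting function $g$ lies in $\mathcal F$. By (3) it has the stated norm, and $\|Kg\|^2/\varepsilon^2\le b^2/(4s^2)$. Now apply (16). □

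### 7.3. Proof of Theorems 1 and 2

To prove (8), we may assume that $\Psi=\Psi(\mathcal F,\lambda)$ is finite. Let $m_0$ be the least integer with $4^{m_0}\lambda>\Psi$, so that $4^{m_0}\lambda\le4\Psi$. The conditions of Proposition 1 hold for every $f\in\mathcal F$ and every $m\ge m_0$. Since $b_k^2/s_k^2=4\log(e4^k)$, we obtain

$$P_f\big(\|\hat f_\lambda-f\|>66A^2b_m\big)\le4^{-4m},\qquad m\ge m_0.$$

Consequently

$$E_f\|\hat f_\lambda-f\|^2\le C\Big(b_{m_0}^2+\sum_{m\ge m_0}b_{m+1}^24^{-4m}\Big)\le C\Psi.$$

To prove (9), let $R$ be its left side, which we may assume finite. Put $u=\Lambda R$, where $\Lambda$ is large and depends only on $A$. Lemma 2 gives $r(\mathcal F)\le6R/c_1\le u$.

Suppose that the second inequality in (7) fails at $u$. Apply Lemma 3 with $b^2=u$ and $s^2=u/\log(eu/\lambda)$, and put $G=\{\|\tilde f-g\|\le b/(4A^2)\}$. Markov's inequality gives $P_g(G)\ge1-16A^4/\Lambda\ge1/2$. On $G$ we have $\|\tilde f\|\ge b/(4A^2)$. Hence

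$$\tfrac14(eu/\lambda)^{-1/4}\le P_0(G)\le16A^4\lambda/u.$$

Since $u/\lambda\ge\Lambda$, this is impossible for large $\Lambda$. So $\Psi\le\Lambda R$, which is (9).

The bound $R^*(\mathcal F)\ge c\,r(\mathcal F)$ follows from Lemma 2. If $0<r(\mathcal F)<\infty$, then (6) gives $\Psi(\mathcal F,r(\mathcal F))=r(\mathcal F)$, and (8) gives the reverse bound. The other cases are trivial. This proves Theorem 1.

For Theorem 2(i), (6) shows that $s_m\le b_m$, so $\tau_m\ge1$. Each $D_f$ is right continuous. Hence $D(\mathcal F,s_k)\le b_k^2$ whenever $\rho(\mathcal F)\le b_k$. The assertion now follows from Proposition 1.

For Theorem 2(ii), take $c_0=\min\{\sqrt{c_1},1/(8A^2)\}$. Since $1/6>1/10$, Lemma 2 gives $c_1r(\mathcal F)\le c_0^2\rho(\mathcal F)^2$. Hence $r(\mathcal F)\le\rho(\mathcal F)^2$, and in particular all $s_k$ are finite.

Fix $k$ with $s_k>0$. By (10), some class with $\rho(\mathcal F)\le b_k$ has $D(\mathcal F,s_k/2)>b_k^2$. Let $g_k$ be the function given by Lemma 3, and put $G_k=\{\|\tilde f-g_k\|\le c_0b_k\}$. Then $P_{g_k}(G_k)\ge9/10$, so

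$$P_0(G_k)\ge0.81\,e^{-\tau_k},\qquad G_k\subset\{c_0b_k<\|\tilde f\|\le b_k\}.$$

A positive number lies in at most $1+\log_2(1/c_0)$ of the intervals $(c_0b_k,b_k]$. Summing over $k\ge m$ gives

$$0.81\sum_{k\ge m}e^{-\tau_k}\le\big(1+\log_2(1/c_0)\big)\,P_0\big(\|\tilde f\|>c_0b_m\big).\qquad\square$$

### 7.4. Proof of Theorem 3

The estimator $\sum_{i\le N}x_iw_i$ has risk at most $C(a_N^2+V_N)$ on $\mathcal F_a$. Thus $r(\mathcal F_a)\le C(a_N^2+V_N)$ for every $N$.

For $N\ge1$, the class contains a sequence supported on $i\le N$, with $d_i^2$ proportional to $\sigma_i^2$ and total energy $\min(V_N,a_{N-1}^2)$. Hence

$$r(\mathcal F_a)\ge\min(V_N,a_{N-1}^2).$$

Let $u>r(\mathcal F_a)$, and let $N$ be the least index with $a_N^2\le u$. The last display shows that $V_N\le u$. This proves the formula for $R^*$.

Suppose that also $u>\Psi(\mathcal F_a,\lambda)$ and $N\ge1$. For each $i\le N$, the class contains the sequence with the single coefficient $a_{N-1}>\sqrt u$ at position $i$. So (7) forces $U_N\le u/\log(eu/\lambda)$, and hence $U_N\log_+(U_N/\lambda)\le u$. This gives the lower bound for $\Psi$, the case $N=0$ being immediate.

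For the upper bound, fix any $N$ and put

$$u=C\{\lambda+a_N^2+V_N+U_N\log_+(U_N/\lambda)\}.$$

For large $C$ we have $r(\mathcal F_a)\le u$. We also have $U_N\le u/\log(eu/\lambda)$. This is immediate if $U_N\le\lambda$. Otherwise it holds already at $u=4U_N\log(eU_N/\lambda)$, and so for all larger $u$. The second quantity in (7) is then at most $a_N^2\le u$.

If (12) holds, these formulas and (8) show that $\hat f_{\sigma_1^2}$ has the required risk. Conversely, suppose an estimator has risk at most $C'(R^*(\mathcal F_a)+\sigma_1^2)$ for all $a$, where $C'\ge1$. Its risk at zero is at most $\lambda=C'\sigma_1^2$. Take $a_k=0$ for $k\ge N$, and $a_k$ equal to a sufficiently large constant for $k<N$. Then (9) gives $U_N\log_+(U_N/\lambda)\le C''V_N$, with $C''$ independent of $N$. Since $U_N\le V_N$, condition (12) follows. □

### 7.5. Proof of Theorems 4 and 5

In this section constants may also depend on $\gamma$. We first show that for every monotone $\mathcal F$, every $f\in\mathcal F$ and every $s\ge\varepsilon$,

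$$r(\mathcal F)\ge c\min\{D_f(s),\ s^2t\},\qquad t=\log(es^2/\varepsilon^2).\tag{18}$$

We have $r(f)\ge\sum_{\sigma_i>s}\min(d_i^2,s^2)$. This proves (18) in each of three cases:

- $s/\varepsilon$ is bounded by a constant;
- the coefficients with $\sigma_i>s$ and $|d_i|\le s$ carry half of $D_f(s)$;
- more than $t$ coefficients have $\sigma_i>s$ and $|d_i|>s$.

In the remaining case $s/\varepsilon$ is large, and at most $t$ coefficients with $\sigma_i>s$ carry energy at least $D_f(s)/2$. By (13), their indices exceed $N=\lfloor(s/(A\varepsilon))^{1/\gamma}\rfloor$.

The indices in $(N/2,N]$ have $\sigma_i\ge cs$ and lie in a bounded number of shells. One of these shells therefore contains at least $cN$ indices not exceeding $N$. It has a complete block $B\subset[1,N]$ with $N_B\ge cN/4$. For large $s/\varepsilon$ we have $t\le\sqrt{N_B}$ and $\log N_B\ge ct$.

Move the selected coefficients into $B$ and delete all the others. The resulting $g$ lies in $\mathcal F$. For $l\le t$ we have $\sigma_B^2\log(eN_B/l)\ge cs^2t$. Hence $r(g)\ge\min\{D_f(s)/2,\ cs^2t\}$, which proves (18).

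Now put $u=\Lambda(r(\mathcal F)+\varepsilon^2)$ and $s^2=u/\log(eu/\varepsilon^2)$. Then $s\ge\varepsilon$. Also $s^2t\ge u/2$, because $\log y\le\sqrt y$. If $D_f(s)>u$ for some $f\in\mathcal F$, then (18) gives $r(\mathcal F)\ge cu/2$, which is false for large $\Lambda$. Thus

$$\Psi(\mathcal F,\varepsilon^2)\le\Lambda(r(\mathcal F)+\varepsilon^2).$$

Theorem 4 follows from Theorem 1. For a fixed Besov ball the term $\varepsilon^2$ can be absorbed, since $r(\mathcal F)\ge c\varepsilon^2$ for small $\varepsilon$.

We turn to Theorem 5, where constants may depend on the ball. Hölder's inequality on each dyadic range gives $\sum_{i>N}d_i^2\le C(N+1)^{-2\nu}$ for $d\in\mathcal F$. In particular, $R^*(\mathcal F)\to0$.

Conversely, $\mathcal F$ contains a sequence supported on $[2^j,2^{j+1})$ with energy at least $c4^{-j\nu}$. Take one coefficient if $p<2$, and equal coefficients if $p\ge2$. By (13),

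$$D(\mathcal F,s)\le C(\varepsilon/s)^{2\nu/\gamma}\quad(s>0),\qquad D(\mathcal F,s)\ge c(\varepsilon/s)^{2\nu/\gamma}\quad(s\ge\varepsilon).\tag{19}$$

In part (i) we have $\nu=\alpha$. Theorem 3 gives

$$r(\mathcal F)\le C\min_{N\ge1}\{N^{-2\alpha}+\varepsilon^2N^{1+2\gamma}\}\le CR_n.$$

By (19), $D(\mathcal F,s_k)\le C(\varepsilon/b_k)^{4\alpha/(1+2\gamma)}$. This is at most $b_k^2$ once $b_k^2\ge CR_n$. For $b_m^2\ge CR_n$, Proposition 1 therefore gives

$$P_f\big(\|\hat f-f\|>66A^2b_m\big)\le C\exp\big(-(nb_m^2)^{1/(1+2\gamma)}\big).$$

Summing over $m$ yields the risk bound. The probability bound follows on enlarging $C$, since $(nR_n)^{1/(1+2\gamma)}=n^{1/(1+2\alpha+2\gamma)}$.

For part (ii), apply Theorem 2(ii) to the single class $\mathcal F$, with $\rho=\sqrt{C_1R^*(\mathcal F)}/c_0$. Since $\rho\to0$, (19) gives $s_0\ge c\varepsilon\rho^{-\gamma/\nu}$ for large $n$. Thus $\tau_0\le Cn\rho^{2+2\gamma/\nu}$, and the term $k=0$ gives the result. □

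### 7.6. Proof of Theorem 6

Write $\langle y\rangle=\operatorname{dist}(y,\mathbb Z)$. The noise level at frequency $k\ge1$ is of order $\varepsilon k/\langle2k\delta\rangle$.

The points $2k\delta$, $0\le k\le N$, are $c/N$-separated modulo one. Hence $\sum_{k=1}^N\langle2k\delta\rangle^{-2}\le CN^2$. By Dirichlet's theorem, some $k\le N$ has $\langle2k\delta\rangle\le1/N$. Bad approximability forces this $k$ to be at least $cN$. It follows that

$$U_N\asymp V_N\asymp\varepsilon^2N^4,\qquad N\ge1.\tag{20}$$

Part (i) follows from (8) and Theorem 3. For the adaptive bound, take $N\asymp(n/\log n)^{1/(2\alpha+4)}$.

For part (ii), the risk at zero is at most $\lambda=C(\log n/n)^{\alpha_2/(\alpha_2+2)}$. Put $N_0=(n/\log n)^{1/(2\alpha_1+4)}$. If $N\le N_0$, then $a_N^2\ge cN_0^{-2\alpha_1}$. If $N>N_0$, then $U_N/\lambda$ exceeds a positive power of $n$, so

$$U_N\log_+(U_N/\lambda)\ge c\varepsilon^2N_0^4\log n=cN_0^{-2\alpha_1}.$$

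Since $\lambda=o(N_0^{-2\alpha_1})$, Theorem 3 and (9) give the assertion.

For part (iii), put $\rho_\alpha=\Gamma(L_n/n)^{\alpha/(2\alpha+4)}$ for a constant $\Gamma\ge1$. All bounds below are uniform in $\alpha\in[\alpha_1,\alpha_2]$, and their constants may depend on $\Gamma$.

We have $D(\mathcal G_\alpha,s)=a_N^2$, where $N$ is the largest index with $U_N\le s^2$. By (20), the least $s$ with $D(\mathcal G_\alpha,s)\le b^2$ is of order $\varepsilon b^{-2/\alpha}$ for $b<1$, and is zero for $b\ge1$. For $b<1$, the corresponding ratio $b^2/s^2$ is of order

$$nb^{2+4/\alpha}\asymp L_n(b/\rho_\alpha)^{2+4/\alpha}.$$

Now form the quantities (10) for the family $\{\mathcal G_\alpha:\alpha_1\le\alpha\le\alpha_2\}$. The number of $m$ with $b_m\le\rho_{\alpha_1}$ is of order $\log n$. For each of them, $b_m=\rho_\alpha$ for some $\alpha$, and so $\tau_m\asymp L_n$. For the other $m$ we have $\tau_m\ge cL_n(b_m/\rho_{\alpha_1})^2$. Hence, for every $\Lambda\ge1$,

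$$c\,e^{-CL_n}\log n\le\sum_me^{-\tau_m},\qquad\sum_me^{-\Lambda^2\tau_m}\le Ce^{-c\Lambda^2L_n}\log n.\tag{21}$$

Suppose estimators as in (iii) exist. Choose $\Gamma$ so large that Theorem 2(ii) applies to them. The first inequality in (21) then gives $L_n\ge c\log\log n$ for large $n$.

Conversely, suppose $L_n\ge c\log\log n$ for large $n$. By Theorem 3 and (20), we can choose $\Gamma$ so that $r(\mathcal G_\alpha)\le\rho_\alpha^2$ for all $\alpha\in[\alpha_1,\alpha_2]$. Then choose $\Lambda$ so that the second bound in (21) is at most $1/10$. Theorem 2(i) provides the estimators. □
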